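# Proxy Methods for Domain Adaptation without Target Concepts

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider domain adaptation when the domains differ in the law of a hidden confounder of the covariates and the label. Tsai et al. (2024) identify the optimal target predictor for an arbitrary confounder when a proxy and a mediating concept are recorded in both domains. We show that fewer variables suffice, again for an arbitrary confounder. There are two settings. (i) **Concept Bottleneck**: in their graph, the concept need not be recorded in the target. (ii) **Excluded Proxy**: if the proxy has no direct effect on the label, no concept is needed in either domain, and the target covariates alone identify the joint target law of covariates and label. Both results use a complete proxy and a condition on the observed source law. For regular source laws we compute the exact identified set and obtain a necessary and sufficient form of this condition. We also prove that a proxy acting directly on the label cannot, outside degenerate cases, be dropped from the target. For the second setting we give a two-stage kernel estimator with a finite-sample guarantee.

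## 1 Introduction

Domain adaptation seeks a good predictor for an unlabeled *target* population using labeled data from a related *source* population. A research hospital, for instance, may hold images $X$, expert annotations $C$, patient histories $W$ and diagnoses $Y$. A small clinic that wishes to use the resulting model may have no expert to produce either annotations or diagnoses.

Classical guarantees assume *covariate shift* (Shimodaira, 2000) or *label shift* (Lipton et al., 2018). Both can fail when the populations differ in a hidden common cause $U$ of $X$ and $Y$. This is *latent shift* (Alabdulmohsin et al., 2023). For general $U$, Theorem 4.1 of Tsai et al. (2024) identifies the target predictor when $(X,C,W)$ is observed in the target. The clinic would therefore still need the expert.

**Contributions.** We determine which of these measurements can be removed. Our main result, Theorem 4.1, replaces $(X,C)$ in the target by any sufficiently informative statistic $T$ of $(X,C)$. The choice $T=(X,C)$ recovers the theorem of Tsai et al. The choice $T=X$ removes the concept. The table summarizes the conclusions, each under the conditions of the cited result and with no restriction on the space of $U$.

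| Edge $W\to Y$ | Source data | Target data | Target predictor |
|---|---|---|---|
| allowed | $X,C,W,Y$ | $X,C,W$ | identified (Tsai et al., 2024) |
| allowed | $X,C,W,Y$ | $X,W$ | **identified** (Theorem 4.1a) |
| absent | $X,W,Y$ | $X$ | **identified** (Theorem 4.1b) |
| allowed | $X,C,W,Y$ | $X,C$ | not identified (Theorem 4.6) |
| allowed | $X,W,Y$ | $X,W$ | not identified (Example 4.7) |

We also give the exact identified set for regular source laws (Theorem 4.5), an exact criterion for arbitrary target measurements when $U$ is finite (Proposition 4.8), and a consistent estimator (Proposition 5.1).

## 2 Related Work

**Causality for domain adaptation.** Schölkopf et al. (2012) relate the type of a shift to the causal structure of the data. Under label shift, Lipton et al. (2018) find source weights by matching target moments. We also match target moments, but the proxy determines which weights are admissible.

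**Proximal causal inference.** Proxy identification goes back to Kuroki and Pearl (2014) and Miao et al. (2018). Cui et al. (2024) develop a weighting version. The closest precedent for our second setting is Su et al. (2024), who transport a mean effect between trials using two proxies in the source and one in the target. Their Proposition 2 assumes both an outcome bridge and a participation bridge. The idea of reweighting by a function of a source-only proxy, used in our formula (4), appears there. Our theorem identifies a whole joint law for every absolutely continuous shift, including shifts that have no participation bridge.

**Latent shift.** Alabdulmohsin et al. (2023) need only $X$ in the target. They assume a finite $U$, no edge $W\to Y$, a concept bottleneck in the source, and distinct label probabilities across latent classes. They leave continuous $U$ open. Tsai et al. (2024) allow general $U$ and the edge $W\to Y$. In exchange they require target proxies, together with target concepts or several source domains. Prashant et al. (2025) avoid concepts for finite $U$; their identification is exact when each class has covariate values that reveal it with certainty, and approximate otherwise. Iglesias-Alonso et al. (2025) and Rahiminasab et al. (2026) use several source domains and target proxies. Theorem 4.1(b) uses one source domain and needs no concept, target proxy or class-revealing covariate values.

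## 3 Problem Framework

All variables take values in standard Borel spaces. A *model* is a pair $(P,Q)$ of source and target laws for $U$ and the observed variables. Subscripts denote marginals. The label $Y$ is real and $Q$-integrable, and the goal is the predictor $\mathbb E_q[Y\mid X]$.

A quantity is *identified at a model from $Q_T$* if it takes the same value in every model that satisfies the stated assumptions and has the same observed source law and the same $Q_T$. Competing models may have different latent spaces. When no model is named, we mean at every model. We do not impose faithfulness.

**Assumption 1 (Latent shift and positivity).** The observed variables have the same conditional law given $U$ in both domains, and $Q_U\ll P_U$.

We write $r=dQ_U/dP_U$, so that $dQ=r(U)\,dP$.

**Concept Bottleneck.** This is the graph of Tsai et al. (2024), with edges from $U$ to each observed variable, $X\to C\to Y$, and $W\to Y$. Its Markov properties are
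$$W\perp (X,C)\mid U,\qquad Y\perp X\mid (U,C,W).$$
The source records $(X,C,W,Y)$. In this setting we put $V=(X,C)$.

**Excluded Proxy.** The only structural requirement is
$$W\perp (X,Y)\mid U.$$
The dependence between $X$ and $Y$ given $U$ is unrestricted. The source records $(X,W,Y)$, and we put $V=(X,Y)$. This setting contains the graph of Alabdulmohsin et al. (2023) with the concept discarded.

In both settings, $W\perp V\mid U$.

## 4 Identification under Latent Shifts

The source law determines a linear space that contains the target likelihood ratio of $V$ under every latent shift. The target data then only have to select an element of that space.

### 4.1 Identification with Fewer Variables

The next assumption is used only in the Concept Bottleneck setting. It consists of the source-domain hypotheses of Tsai et al. (2024). We make integrability explicit and state completeness for functions of $(U,C)$, which is the form their proof uses.

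**Assumption 2 (Source bridge).**

1. If $g\in L^2(P_{U,C})$ and $\mathbb E_p[g(U,C)\mid X,C]=0$, then $g=0$ almost surely.
2. $Y\in L^2(P)$, and some $h(W,C)\in L^2(P)\cap L^1(Q)$ solves $\mathbb E_p[Y-h(W,C)\mid X,C]=0$.

**Assumption 3 (Complete proxy).** If $g$ is bounded and $\mathbb E_p[g(U)\mid W]=0$, then $g=0$ almost surely.

For finite $U$, Assumption 3 says that the laws $P_{W\mid u}$ are linearly independent. It also holds when $W$ is $U$ plus independent noise whose characteristic function has no zeros.

**Definition.** Put $K\rho=\mathbb E_p[\rho(W)\mid V]$. The *proxy span* $\mathcal H$ is the closure of $\{K\rho:\rho\text{ bounded}\}$ in $L^1(P_V)$. A statistic $T=t(V)$ *resolves* a subspace of $L^1(P_V)$ if the only $\phi$ in that subspace with $\mathbb E_p[\phi\mid T]=0$ is $\phi=0$.

Whether $T$ resolves $\mathcal H$ depends only on the observed source law.

**Theorem 4.1.** *Let Assumptions 1 and 3 hold, and let $T$ resolve $\mathcal H$. For each Borel set $B$ of proxy values, exactly one $\omega_B\in\mathcal H$ satisfies*
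$$\mathbb E_p[\omega_B(V)\,1\{T\in A\}]=Q(T\in A,\,W\in B)\quad\text{for all Borel }A,\tag{1}$$
*and $Q(V\in dv,\,W\in B)=\omega_B(v)\,P_V(dv)$. Consequently:*

*(a) In the Concept Bottleneck setting with Assumption 2, both $Q_{X,C,W}$ and*
$$\mathbb E_q[Y\mid X]=\mathbb E_q[h(W,C)\mid X]\tag{2}$$
*are identified from $Q_{T,W}$. If $T=(X,C)$, Assumption 3 may be omitted.*

*(b) In the Excluded Proxy setting with $T=X$, the joint law $Q_{X,Y}$ is identified from $Q_X$.*

The proof is in Appendix B.1. The statistic $T=V$ always resolves $\mathcal H$, so part (a) contains the identification theorem of Tsai et al. (2024). No smoothness or boundedness of $r$ is required. The next result gives three classes in which the covariates alone suffice.

**Proposition 4.2.** *Write $V=(X,\tilde V)$. In each of the following cases, $X$ resolves $\mathcal H$.*

1. *$U$ is finite and the laws $P_{X\mid u}$ are linearly independent.*
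2. *$V=\Theta U+\varepsilon$ with $U\in\mathbb R^d$ and $\varepsilon\perp U$. The block $\Theta_X$ has full column rank, and the characteristic function of $\varepsilon_X$ has no zeros.*
3. *$U$ has compact support in $\mathbb R^d$, and $X=U+\varepsilon$ with $\varepsilon\perp U$ and $|\mathbb Ee^{is\cdot\varepsilon}|\ge c(1+|s|)^{-\alpha}$ for some $c>0$. For each $\chi$ in a class of bounded functions separating finite signed measures, $\mathbb E[\chi(\tilde V)\mid x,u]$ has a version on $\mathbb R^{2d}$ with bounded continuous derivatives up to an integer order $\ell>\alpha+d$.*

The proof is in Appendix A.2. Case 1 covers the synthetic classification benchmark of Tsai et al. (2024). There $U$ is binary, there is no edge $W\to Y$, and both $X$ and $W$ have distinct Gaussian laws in the two classes. Its target predictor is thus identified without concepts or target proxies.

Solvable bridge equations give closed forms. They also allow Assumption 3 and resolution to be replaced by completeness of $X$.

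**Proposition 4.3.** *Let Assumption 1 hold, let $Y$ be bounded, and put $\omega_X=dQ_X/dP_X$. Suppose either that Assumption 3 holds and $X$ resolves $\mathcal H$, or that $\psi\mapsto\mathbb E_p[\psi(U)\mid X]$ is injective on $L^1(P_U)$.*

*(a) In the Concept Bottleneck setting, let Assumption 2 hold, let $C$ be finite, and let $h(\cdot,c)\in L^1(Q_W)$. If $\tilde h(\cdot,c)\in L^1(P_W)$ solves $\mathbb E_p[\tilde h(W,c)\mid X]=\omega_X\,\mathbb E_q[h(W,c)\mid X]$ for each $c$, then, $Q$-almost surely,*
$$\mathbb E_q[Y\mid X]=\mathbb E_p[\tilde h(W,C)\mid X]\,/\,\omega_X.\tag{3}$$

*(b) In the Excluded Proxy setting, if $\rho\in L^1(P_W)$ solves $\mathbb E_p[\rho(W)\mid X]=\omega_X$, then, $Q$-almost surely,*
$$\mathbb E_q[Y\mid X]=\mathbb E_p[Y\rho(W)\mid X]\,/\,\omega_X.\tag{4}$$

The proof is in Appendix B.2. Theorem 4.1 applies even when these equations have no solution.

**Example 4.4.** All noise terms are independent. Details are in Appendix A.3.

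*(a)* In the source, let $U,\varepsilon_1,\dots,\varepsilon_4$ be standard normal, and set
$$X=U+\varepsilon_1,\quad C=X+2U+\varepsilon_2,\quad W=U+\varepsilon_3,\quad Y=C+U+W+\varepsilon_4.$$
Every edge of the bottleneck graph is present. The predictor is identified from $Q_{X,W}$ whenever $Q_U$ has a density and a finite mean.

*(b)* In the source, let $U$ be uniform on $[0,1]$. Let $X$ be $U$ plus Laplace noise, let $W$ be $U$ plus standard normal noise, and let $P(Y=1\mid x,w,u)=(1+e^{-x-u})^{-1}$. Then $Q_{X,Y}$ is identified from $Q_X$ for every $Q_U\ll P_U$. Yet for no $x$ does a function in $L^2(P_W)$ have conditional mean $\mathbb E[Y\mid x,u]$ given $U=u$. If $r$ is a nonconstant step function, the equation for $\rho$ has no solution in $L^2(P_W)$ either.

### 4.2 The Exact Identified Set

We now ask whether the source law restricts the target beyond the proxy span. Call the source law of $(V,W)$ *regular* if both spaces are compact metric, $P_W$ has no atoms, and $P_{V,W}$ has a continuous positive density with respect to $P_V\otimes P_W$.

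Let $\mathcal M$ be the class of models for $(U,V,W)$ that have this source law, satisfy $W\perp V\mid U$ and Assumptions 1 and 3, and obey $P_{V\mid u}\le M P_V$ for all $u$ and some finite $M$. The appropriate span for this class is $\mathcal H_\infty\subseteq\mathcal H$, the closure of $\{K\rho:\rho\text{ bounded}\}$ in $L^\infty(P_V)$.

**Theorem 4.5.** *For a regular source law,*
$$\Big\{\frac{dQ_V}{dP_V}:(P,Q)\in\mathcal M\Big\}=\{\omega\in\mathcal H_\infty:\ \omega\ge0,\ \mathbb E_p\omega=1\},\tag{5}$$
*and every element is attained with bounded $r$. For any statistic $T$ of $V$, the following are equivalent within $\mathcal M$:*

1. *$T$ resolves $\mathcal H_\infty$.*
2. *$Q_V$ is identified from $Q_T$.*
3. *$Q_V$ is identified from $Q_{T,W}$.*

*If $V=(X,Y)$ with $Y$ bounded, the predictor is identified from $Q_X$ if and only if every $\phi\in\mathcal H_\infty$ with $\mathbb E_p[\phi\mid X]=0$ satisfies $\mathbb E_p[Y\phi\mid X]=0$.*

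The proof is in Appendix C.1. Given $Q_T$, the identified set consists exactly of the densities in (5) with that $T$-marginal. With $V=(X,C)$, the theorem says when a complete proxy allows the law of the missing concepts to be recovered for every shift.

### 4.3 The Cost of a Direct Proxy Effect

Part (a) of Theorem 4.1 uses target proxies and source concepts, while part (b) uses neither. We show that both differences are forced by allowing the edge $W\to Y$. Write
$$A_u=P_{X,C\mid u},\qquad D_{u,c}=P_{W,Y\mid u,c},\qquad m(c,u)=\mathbb E[Y\mid c,u].$$

**Theorem 4.6.** *Take a Concept Bottleneck model satisfying Assumptions 1–3. Suppose that $Y$ and $r$ are bounded and that $\delta P_{X,C}\le A_u\le\delta^{-1}P_{X,C}$ for all $u$ and some $\delta>0$. If the predictor is identified at this model from $Q_{X,C}$, then for every bounded $\chi$,*
$$\big(r(u)-r(u')\big)\int\chi(x)\,\big(m(c,u')-m(c,u)\big)\,A_u(dx,dc)=0\tag{6}$$
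*for $P_U\otimes P_U$-almost every $(u,u')$.*

The proof is in Appendix C.2. Condition (6) is a degeneracy. If $U$ is real and $m(c,\cdot)$ is strictly increasing for each $c$, it fails with $\chi=1$ under *every* nontrivial shift.

**Example 4.7.** Suppose there is no bottleneck, only $W\perp X\mid U$ is imposed, and $r$ is bounded. Let $Y$ be binary with $P(Y=1\mid x,w,u)$ bounded away from $0$ and $1$. Add $\epsilon\,(r(u)-\mathbb E_p[r\mid x,w])$ to this probability, for small $\epsilon$. This preserves $P_{X,W,Y}$ and the law of $(U,X,W)$ in both domains. It changes $\mathbb E_qY$ by $\epsilon\,\mathbb E_p\mathrm{Var}_p(r\mid X,W)$. So $Q_{X,W}$ does not identify the predictor unless $r(U)$ is a function of $(X,W)$.

For finite $U$ we can treat all target measurements at once. For bounded $f(x,c,w,y)$, define
$$\Gamma f(u,u')=\iint f(x,c,w,y)\,D_{u',c}(dw,dy)\,A_u(dx,dc).$$
This is the mean of $f$ when $(X,C)$ is generated from $u$ and $(W,Y)$ from a possibly different value $u'$.

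**Proposition 4.8.** *Take a Concept Bottleneck model satisfying Assumptions 1–3, with $k$ latent states of positive probability and distinct positive values $r(1),\dots,r(k)$. Suppose $A_u\le MA_{u'}$ and $D_{u,c}\le MD_{u',c}$ for all $u,u',c$ and some finite $M$. Let $T$ be any statistic of $(X,C,W)$ and let $f$ be bounded. Among all Concept Bottleneck models satisfying Assumptions 1–3, $\mathbb E_qf$ is identified at this model from $Q_T$ if and only if $\Gamma f=\Gamma[g(T)]$ for some bounded $g$.*

The proof is in Appendix C.3. This proof and that of Theorem 4.6 use the known freedom to remix the components of a two-view mixture (see Henry et al., 2014).

## 5 Kernel Weight Estimation

We estimate target expectations in the Excluded Proxy setting. The method combines kernel mean matching (Huang et al., 2006) with a conditional mean embedding (Song et al., 2009), in two stages as in Mastouri et al. (2021).

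**Notation.** Let $\mathcal F$ and $\mathcal G$ be separable reproducing kernel Hilbert spaces of functions of $W$ and $X$. Their feature maps $\varphi_W,\varphi_X$ are measurable with norm at most one. Put $\mu(v)=\mathbb E_p[\varphi_W(W)\mid v]$. Assume $\omega=dQ_V/dP_V\le M$ for a known $M$.

In the first stage, use a separate source batch to fit any estimate $\hat\mu$, and put $\zeta=\mathbb E\|\hat\mu(V)-\mu(V)\|_{\mathcal F}$ for a fresh source draw $V$. In the second stage, take independent i.i.d. samples $V_1,\dots,V_n$ from the source and $X'_1,\dots,X'_{n'}$ from the target. Let $(\hat\alpha,\hat\rho)$ be a measurable minimizer of the convex function
$$\Big\|\frac1n\sum_i\alpha_i\varphi_X(X_i)-\frac1{n'}\sum_j\varphi_X(X'_j)\Big\|_{\mathcal G}+\frac1n\sum_i\big|\alpha_i-\langle\rho,\hat\mu(V_i)\rangle\big|\tag{7}$$
over $\alpha\in[0,M]^n$ and $\|\rho\|_{\mathcal F}\le R$. The first term matches the target covariates. The second keeps the weights near the proxy span.

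**Proposition 5.1.** *Under Assumptions 1 and 3, put*
$$\mathcal E=\inf_{\|\rho\|_{\mathcal F}\le R}\|\omega-K\rho\|_{L^1(P)}+2R\zeta+\frac{M+R}{\sqrt n}+\frac2{\sqrt{n'}}.$$
*For every bounded $f(V)$, every $g\in\mathcal G$, and every bounded $\nu(V)$ with $\mathbb E_p[\nu\mid W]=0$,*
$$\mathbb E\Big|\frac1n\sum_i\hat\alpha_if(V_i)-\mathbb E_qf\Big|\le(\|g\|_{\mathcal G}+\|\nu\|_\infty)\,\mathcal E+2M\|f-g-\nu\|_{L^1(P)}.$$
*Suppose also that $X$ resolves $\mathcal H$ and that $\mathcal F,\mathcal G$ are dense in $L^1(P_W),L^1(P_X)$. Then the left side tends to zero when $n,n',R\to\infty$ and $R(\zeta+n^{-1/2})\to0$.*

The proof is in Appendix D. Taking $f$ to be a bounded loss gives a consistent estimate of the target risk of a fixed predictor.

## 6 Discussion

A general latent confounder does not by itself require auxiliary variables in the target. It is the direct effect of the proxy on the label that calls for source concepts and target proxies. Even then, target concepts can be avoided.

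The results have limits. With $T=X$, Theorem 4.1 adds Assumption 3 and resolution to the source hypotheses of Tsai et al. (2024). For finite $U$ both follow from rank conditions. For continuous $U$, resolution is a real restriction: it fails if $W$ is complete for $V$ and $V$ is not a function of $X$. Theorem 4.5 establishes necessity for the uniform closure and the class $\mathcal M$, whose members need not satisfy Assumption 2. Under Assumption 2 our exact criterion covers finite $U$ only. We have not evaluated the estimator empirically.

## A The Proxy Span

### A.1 Auxiliary Lemma

**Lemma A.1.** *Under Assumption 3, $\mathbb E_p[\psi(U)\mid V]\in\mathcal H$ for every $\psi\in L^1(P_U)$. If $P_{V\mid u}\le MP_V$ for all $u$, this function lies in $\mathcal H_\infty$.*

*Proof.* Consider the functions $\mathbb E_p[\rho(W)\mid U]$ with $\rho$ bounded. A bounded $g(U)$ orthogonal to all of them has $\mathbb E_p[g\mid W]=0$, so $g=0$. By the Hahn–Banach theorem they are dense in $L^1(P_U)$.

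Choose $\psi_n=\mathbb E_p[\rho_n\mid U]\to\psi$ in $L^1$. Since $W\perp V\mid U$, we have $K\rho_n=\mathbb E_p[\psi_n\mid V]$, which converges in $L^1$ to $\mathbb E_p[\psi\mid V]$. Under the extra bound, $\|\mathbb E_p[\psi_n-\psi\mid V]\|_\infty\le M\|\psi_n-\psi\|_1$. ∎

### A.2 Proof of Proposition 4.2

It suffices to find a class of bounded, possibly complex, functions $f(V)$ that separates finite signed measures and such that each $f$ has a bounded $g$ with
$$\mathbb E_p[f(V)\mid U]=\mathbb E_p[g(X)\mid U].\tag{8}$$
This is an outcome bridge equation of the kind used by Su et al. (2024). Given (8), $f-g$ is orthogonal to every $K\rho$, and hence to $\mathcal H$. If $\phi\in\mathcal H$ and $\mathbb E_p[\phi\mid X]=0$, then $\mathbb E_p[\phi f]=\mathbb E_p[\phi g]=0$ for every $f$ in the class. So $\phi=0$.

*Case 1.* The map $g\mapsto(\mathbb E[g(X)\mid u])_u$ is onto, so (8) is solvable for every bounded $f$.

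*Case 2.* Take $f=e^{it\cdot V}$. Choose $s$ with $\Theta_X^\top s=\Theta^\top t$, and put $g(x)=e^{is\cdot x}\,\mathbb Ee^{it\cdot\varepsilon}/\mathbb Ee^{is\cdot\varepsilon_X}$.

*Case 3.* The functions $f=e^{it\cdot X}\chi(\tilde V)$ separate finite signed measures. Write $m_\chi(x,u)=\mathbb E[\chi(\tilde V)\mid x,u]$. Then
$$\mathbb E[f\mid u]=\mathbb E\big[e^{it\cdot(u+\varepsilon)}m_\chi(u+\varepsilon,u)\big]$$
is of class $C^\ell$. Multiply it by a smooth compactly supported function equal to one on the support of $U$, and call the result $F$. Its Fourier transform satisfies $|\hat F(s)|=O((1+|s|)^{-\ell})$. Since $\ell>\alpha+d$, the integral
$$g(x)=(2\pi)^{-d}\int\frac{\hat F(s)\,e^{is\cdot x}}{\mathbb Ee^{is\cdot\varepsilon}}\,ds$$
converges absolutely and is bounded. Fubini's theorem and Fourier inversion give $\mathbb Eg(u+\varepsilon)=F(u)$. ∎

### A.3 Details of Example 4.4

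Convolution with a normal or Laplace law is injective on finite signed measures. This gives Assumption 3 in both parts.

*(a)* Case 2 of Proposition 4.2 applies. Given $(x,c)$, the source law of $U$ is $\mathcal N((2c-x)/6,\,1/6)$. For each $c$ this is a complete family in $x$. The function $h(w,c)=c+2w$ is a bridge, so Assumption 2 holds.

*(b)* Case 3 applies. The density of $W$ is at least a constant times $e^{-w^2/2-|w|}$. For $\rho\in L^2(P_W)$, the Cauchy–Schwarz inequality gives $\int|\rho(w)|e^{-w^2/2+s|w|}dw<\infty$ for all $s$. Thus $u\mapsto\mathbb E[\rho(W)\mid u]$ extends to an entire function, an obstruction familiar from Stefanski (1989). It cannot agree almost everywhere on $[0,1]$ with a logistic function, which has complex poles, or with a nonconstant step function. Finally, $\mathbb E_p[\rho\mid X]=\omega_X$ would force $\mathbb E[\rho\mid U]=r$, by injectivity of Laplace convolution.

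## B Transferring to the Target Domain

### B.1 Proof of Theorem 4.1

Put $\psi_B(U)=r(U)P(W\in B\mid U)\in L^1(P_U)$ and $\omega_B=\mathbb E_p[\psi_B\mid V]$. For bounded $f$, Assumption 1 and $W\perp V\mid U$ give
$$\mathbb E_q[f(V)1_B(W)]=\mathbb E_p[f(V)\psi_B(U)]=\mathbb E_p[f(V)\omega_B(V)].$$
So $\omega_B$ is the asserted density and satisfies (1). It lies in $\mathcal H$ by Lemma A.1. The difference of two solutions of (1) in $\mathcal H$ has conditional mean zero given $T$, and therefore vanishes.

The space $\mathcal H$ and the left side of (1) are determined by the observed source law. Hence $Q_{T,W}$ determines $Q_{V,W}$ on rectangles, and so everywhere. When $B$ is the whole proxy space, (1) involves only $Q_T$. This proves (b).

For (a) it remains to prove (2), for which we follow Miao et al. (2018) and Tsai et al. (2024). The Markov properties give $(W,Y)\perp X\mid(U,C)$. Therefore
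$$g(U,C):=\mathbb E_p[Y-h\mid U,C]=\mathbb E_p[Y-h\mid U,X,C].$$
This function is square integrable and has conditional mean zero given $(X,C)$. By Assumption 2, $g=0$. For every bounded $\chi$,
$$\mathbb E_q[\chi(X)(Y-h)]=\mathbb E_p[r(U)\chi(X)g(U,C)]=0,$$
which is (2). This step does not use Assumption 3, and it is the only step needed when $T=(X,C)$. ∎

### B.2 Proof of Proposition 4.3

Under either hypothesis, for $\psi\in L^1(P_U)$,
$$\mathbb E_p[\psi\mid X]=0\quad\Longrightarrow\quad\mathbb E_p[\psi\mid V]=0.\tag{9}$$
Under the first this follows from Lemma A.1, and under the second $\psi=0$.

For (a), apply (9) to $\psi_c=\mathbb E[\tilde h(W,c)\mid U]-r\,\mathbb E[h(W,c)\mid U]$. Multiply the conclusion by $1\{C=c\}$, sum over $c$, and condition on $X$. This gives
$$\mathbb E_p[\tilde h(W,C)\mid X]=\mathbb E_p[r(U)h(W,C)\mid X]=\omega_X\,\mathbb E_q[h(W,C)\mid X].$$
Now use (2).

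For (b), apply (9) to $\psi=\mathbb E[\rho\mid U]-r$. This gives $K\rho=dQ_V/dP_V$, and (4) follows from Bayes' rule. ∎

## C Limits of Identification

### C.1 Proof of Theorem 4.5

Lemma A.1 with $\psi=r$ gives the inclusion $\subseteq$ in (5). Fix $\omega$ in the right side. We construct a model in $\mathcal M$ with a latent state at which $V$ has density $\omega$.

Let $\kappa(v,w)\ge\delta>0$ be the source density, where $\delta\le1$. Restrict both spaces to the supports of the marginals, so that $\kappa$ integrates to one in each argument. Write $\mathcal W$ for the proxy space.

**Step 1: a noisy representation of the proxy.** Choose nested finite Borel partitions $\mathcal P_0,\mathcal P_1,\dots$ of $\mathcal W$, with $\mathcal P_0$ trivial and diameters tending to zero. By uniform continuity, we may require for $j\ge1$ that
$$\sup_v|\kappa(v,w)-\kappa(v,w')|\le\delta\,8^{-j}/4\quad\text{when }w,w'\text{ share a cell of }\mathcal P_j.$$
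In forming $\mathcal P_j$, first cut each cell of $\mathcal P_{j-1}$ into two parts of equal mass, which is possible because $P_W$ has no atoms. Let $e_j$ equal $+1$ on one part and $-1$ on the other. Discard the countably many null cells.

Let $\Pi_j$ be conditional expectation given $\mathcal P_j$ under $P_W$. Put $\Delta_0=\Pi_0$ and $\Delta_j=\Pi_j-\Pi_{j-1}$. With $\eta=\delta/2$, define
$$S=\eta\,\Pi_0+(1-\eta)\sum_{j\ge1}3\cdot4^{-j}\,\Pi_j.$$
This is a $P_W$-symmetric Markov kernel with $S(u,\cdot)\ge\eta P_W$. It satisfies $S\Delta_j=\Delta_jS=\lambda_j\Delta_j$, where $\lambda_0=1$ and $\lambda_j=(1-\eta)4^{1-j}$ for $j\ge1$.

Put $a(v,\cdot)=\sum_{j\ge0}\lambda_j^{-1}\Delta_j\kappa(v,\cdot)$. Then
$$(1-\eta)\,a=\Pi_1\kappa-\eta+\sum_{j\ge2}4^{j-1}\Delta_j\kappa.$$
The last series converges uniformly and is at most $(\delta/4)\sum_{j\ge2}2^{1-j}=\delta/4$ in absolute value. Consequently $a$ is bounded, and
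$$a\ge\delta/4,\qquad\int a(v,u)\,P_V(dv)=1,\qquad S\,a(v,\cdot)=\kappa(v,\cdot).$$

Take disjoint infinite sets $I_0,I_1,\dots$ of positive integers, and put $\xi_n=\sum_{j\in I_n}2^{-j}e_j$. Each $\xi_n$ has mean zero and $|\xi_n|\le1$. We claim that, for $\gamma\in L^1(P_W)$ and $\sum_n|c_n|<\infty$,
$$S\gamma+\sum_nc_n\xi_n=0\quad\Longrightarrow\quad\gamma=0\text{ and all }c_n=0.\tag{10}$$
Indeed, applying $\Delta_j$ with $j\in I_n$ gives $|c_n|2^{-j}\le2\lambda_j\|\gamma\|_1$. Letting $j\to\infty$ in $I_n$ shows that $c_n=0$. Then every $\Delta_j\gamma$ vanishes, and martingale convergence gives $\gamma=0$.

**Step 2: a mixture representation.** The function $\bar\omega=(1+\omega)/2\ge1/2$ lies in $\mathcal H_\infty$. For $n\ge0$, choose bounded $\sigma_n(W)$ of mean one with $\|K\sigma_n-\bar\omega\|_\infty\le4^{-n-2}$. The mean can be adjusted by adding a constant. For $n\ge1$, put
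$$\rho_n=\sigma_0+2^n(\sigma_n-\sigma_{n-1}),\qquad a_n=K\rho_n.$$
Then $\|a_n-\bar\omega\|_\infty\le1/16+5/32<1/2$, so the $a_n$ are uniformly bounded probability densities. Telescoping gives $\sum_{n\ge1}2^{-n}a_n=\bar\omega$. Put $a_0=\omega$.

**Step 3: a model with the correct source law.** Let the latent space be the disjoint union of $\mathcal W$ and $\{0,1,\dots\}$. Let $\pi$ equal $(1-\epsilon)P_W$ on $\mathcal W$ and give mass $\pi_n=\epsilon2^{-n-1}$ to $n$. For $u\in\mathcal W$, set
$$a_u=\Big(a(\cdot,u)-\sum_{n\ge0}\pi_na_n\Big)\Big/(1-\epsilon).$$
For small $\epsilon>0$ these are uniformly bounded probability densities. Given a state $u$, draw $V\sim a_uP_V$ and, independently, $W\sim B_u$. Here $B_u=S(u,\cdot)$ on $\mathcal W$, and $B_n=P_W$.

For $g\in L^1(\pi)$, define the function $Jg=(1-\epsilon)g|_{\mathcal W}+\sum_n\pi_ng(n)$ on $\mathcal W$. Symmetry of $S$ gives
$$\int g(u)B_u\,\pi(du)=(SJg)\,P_W,\qquad\int Jg\,dP_W=\int g\,d\pi.$$
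For $g_v(u)=a_u(v)$ we have $Jg_v=a(v,\cdot)$, so $SJg_v=\kappa(v,\cdot)$. The source law is therefore correct. The proxy is not yet complete.

**Step 4: making the proxy complete.** Define bounded linear functionals on $L^1(\pi)$ by
$$L_0g=g(0)-2\sum_{n\ge1}2^{-n}g(n)+\int g\,d\pi,\qquad L_ng=g(n)-\int\rho_n\,SJg\,dP_W\quad(n\ge1).$$
Write $L_ng=\int\ell_ng\,d\pi$ with $\ell_n$ bounded. By Step 2, for almost every $v$,
$$L_0g_v=\omega(v)-2\bar\omega(v)+1=0,\qquad L_ng_v=a_n(v)-K\rho_n(v)=0.$$
Choose $\tau_n>0$ with $\sum_n\tau_n\|\ell_n\|_\infty\le\eta$. Replace the proxy kernel by
$$B'_u=B_u+\sum_{n\ge0}\tau_n\ell_n(u)\,\xi_nP_W.$$
This is a probability kernel, because $B_u\ge\eta P_W$ and each $\xi_n$ has mean zero. Moreover,
$$\int g(u)B'_u\,\pi(du)=\Big(SJg+\sum_n\tau_n(L_ng)\,\xi_n\Big)P_W.\tag{11}$$
Taking $g=g_v$ shows that the source law is unchanged.

Suppose (11) vanishes for some $g\in L^1(\pi)$. By (10), $Jg=0$ and every $L_ng=0$. Hence $\int g\,d\pi=0$ and $g(n)=0$ for $n\ge1$. Then $L_0g=0$ gives $g(0)=0$, and $Jg=0$ gives $g|_{\mathcal W}=0$. So Assumption 3 holds.

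Let $Q_U$ be the point mass at state $0$. Then $r=1_{\{0\}}/\pi_0$ is bounded and $Q_{V,W}=\omega P_V\otimes B'_0$. This proves (5).

**Step 5: the equivalences.** Statement 1 implies statement 2 by (5), and 2 clearly implies 3.

Suppose statement 1 fails. Take $\phi\in\mathcal H_\infty$ with $\|\phi\|_\infty=1$ and $\mathbb E_p[\phi\mid T]=0$. Run the construction for both $\omega=1\pm\phi$, with common choices of the partitions, $\xi_n$, $\epsilon$ and $\tau_n$. Evaluating $L_n$ at $1_{\{0\}}$ gives $\ell_0(0)=1+1/\pi_0$ and $\ell_n(0)=-1$ for $n\ge1$. So $B'_0$ is the same in both models. They have the same $Q_{T,W}$ and different $Q_V$, and statement 3 fails.

For $V=(X,Y)$ and $T=X$, these two models have predictors $\mathbb E_p[Y\mid X]\pm\mathbb E_p[Y\phi\mid X]$. This proves necessity in the last assertion. Sufficiency follows from (5) and the identity $\mathbb E_q[Y\mid X]=\mathbb E_p[Y\omega\mid X]/\mathbb E_p[\omega\mid X]$. ∎

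### C.2 Proof of Theorem 4.6

Write $\pi=P_U$ and $B_u=P_{W\mid u}$. Choose $D_{u,c}$ to have $W$-marginal $B_u$ for every $c$. Fix disjoint sets $F_0,F_1$ of positive $\pi$-measure and a small $\epsilon>0$. Let $\bar\psi$ denote the $\pi$-average of $\psi$ over $F_1$, and define
$$G\psi=\psi+\epsilon\,1_{F_0}(\bar\psi-\psi).$$
This Markov operator is invertible. The function $G^{-1}\psi$ equals $(\psi-\epsilon\bar\psi)/(1-\epsilon)$ on $F_0$ and $\psi$ elsewhere. Define measures
$$A'_u=\begin{cases}A_u/(1-\epsilon),&u\in F_0,\\[2pt] A_u-\dfrac{\epsilon}{(1-\epsilon)\pi(F_1)}\displaystyle\int_{F_0}A_{\tilde u}\,\pi(d\tilde u),&u\in F_1,\\[2pt] A_u,&\text{otherwise.}\end{cases}$$
For small $\epsilon$, the bounds on $A_u$ give $A_u/2\le A'_u\le2A_u$. Substitution shows that
$$\int(G\psi)(u)\,A'_u\,\pi(du)=\int\psi(u)\,A_u\,\pi(du),\tag{12}$$
also when $\psi$ depends on $c$. Define a new model by
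$$P'(du,dx,dc,dw,dy)=\pi(du)\,A'_u(dx,dc)\,(GD)_{u,c}(dw,dy),\qquad dQ'=(Gr)(U)\,dP'.$$

**The observed laws agree.** Applying (12) to $D$ shows that $P'$ has the original observed source law. Applying it to $r$ shows that $Q'_{X,C}=Q_{X,C}$. In particular, both are probability laws. The $W$-marginal of $GD$ is $GB$, which does not depend on $c$. So the Markov properties and Assumption 1 hold.

**The other assumptions persist.** The laws $P_{U,C}$, $P'_{U,C}$ and $\pi\otimes P_C$ have mutually bounded densities, and $G^{-1}$ is bounded on $L^2(\pi\otimes P_C)$. If $g$ is square integrable and $\mathbb E_{p'}[g\mid X,C]=0$, then (12) gives $\mathbb E_p[G^{-1}g\mid X,C]=0$, so $g=0$. The same $h$ solves the bridge equation, and it is $Q'$-integrable because $Gr$ is bounded. Thus Assumption 2 holds.

Let $s(u)\in[1/2,2]$ be the total mass of $A'_u$. If $g$ is bounded and $\mathbb E_{p'}[g\mid W]=0$, then $\int G^*(sg)\,B_u\,d\pi=0$, where $G^*$ is the adjoint in $L^2(\pi)$. This adjoint is invertible and preserves boundedness. Assumption 3 for $P$ therefore gives $g=0$.

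**The predictor moves.** Put $\gamma(u,u')=\int\chi(x)m(c,u')\,A_u(dx,dc)$, and let $\bar\gamma(u)$ be its average over $u'\in F_1$. Then
$$\begin{aligned}\mathbb E_{q'}[\chi Y]-\mathbb E_q[\chi Y]={}&\int_{F_0}\Big\{\big[(1-\epsilon)r(u)+\epsilon\bar r\big]\Big[\gamma(u,u)+\frac{\epsilon\,\bar\gamma(u)}{1-\epsilon}\Big]-r(u)\gamma(u,u)\Big\}\pi(du)\\&-\frac{\epsilon}{(1-\epsilon)\pi(F_1)}\int_{F_0}\!\int_{F_1}r(u')\gamma(u,u')\,\pi(du')\,\pi(du).\end{aligned}$$
The derivative at $\epsilon=0$ is
$$\frac1{\pi(F_1)}\int_{F_0}\!\int_{F_1}\big(r(u)-r(u')\big)\big(\gamma(u,u')-\gamma(u,u)\big)\,\pi(du')\,\pi(du).$$
Since $Q'_X=Q_X$, identification of the predictor forces this to vanish for all disjoint $F_0,F_1$. The integrand then vanishes almost everywhere on each rectangle with disjoint sides. In a standard Borel space, countably many such rectangles cover the complement of the diagonal. On the diagonal the integrand is zero. This proves (6). ∎

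### C.3 Proof of Proposition 4.8

Put $\pi_u=P(U=u)$. Let $\Lambda=(\pi_uA_u)_u$ be a row vector of measures. Let $B=(P_{W\mid u})_u$ and $D=(D_{u,c})_u$ be column vectors. The source and target laws of $(X,C,W,Y)$ are $\Lambda D$ and $\Lambda\,\mathrm{diag}(r)D$. By Assumptions 2 and 3, the entries of $\Lambda$ are linearly independent, as are those of $B$. So $K$ has rank $k$.

**Sufficiency.** Consider a competing model, marked by primes. By Assumption 2, conditional expectation given $V$ is injective on bounded functions of $U'$. Hence the functions $\mathbb E_{p'}[\rho\mid U']$, with $\rho$ bounded, form a space of dimension $k$. This space is dense in $L^1(P'_U)$, as in Lemma A.1. So $U'$ has exactly $k$ states.

The factorizations $\Lambda B=\Lambda'B'$ both have full rank, so $\Lambda'=\Lambda G^{-1}$ for an invertible matrix $G$. Equality of the source laws gives $\Lambda'(D'-GD)=0$. Apply Assumption 2 to $(D'-GD)_{u,c}(F)$ for $F$ in a countable generating algebra. This gives $D'=GD$ almost surely under $P'_{U,C}$.

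The competing target law is thus $\Lambda G^{-1}\mathrm{diag}(r')GD$, a linear combination of the measures $A_uD_{u'}$. If $\Gamma f=\Gamma[g(T)]$, each of these measures integrates $f-g(T)$ to zero. So the target mean of $f$ equals $\int g\,dQ_T$ in every competing model.

**Necessity.** Suppose $\Gamma f$ lies outside the linear space $\{\Gamma[g(T)]\}\subseteq\mathbb R^{k\times k}$. Then there is a real matrix $N$ such that the functional
$$Z\mapsto\sum_{u,u'}\pi_uN_{uu'}Z(u,u')$$
vanishes on this space but not at $\Gamma f$.

The eigenvalues of $\mathrm{diag}(r)$ are simple. For small $\epsilon$ we can therefore write
$$\mathrm{diag}(r)+\epsilon N=G^{-1}\mathrm{diag}(r')\,G,$$
with $G$ and $r'$ real, the rows of $G$ summing to one, and $(G,r')\to(I,r)$ as $\epsilon\to0$.

Put $\Lambda'=\Lambda G^{-1}$ and $D'=GD$. For small $\epsilon$, the domination hypotheses make their entries nonnegative, and $r'>0$. The entries of $D'$ are probability kernels whose $W$-marginals do not depend on $c$. Invertibility of $G$ preserves both completeness conditions, since the $A_u$ have mutually bounded densities. The source law $\Lambda'D'=\Lambda D$ is unchanged, and so is the bridge.

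The new target law is $\Lambda(\mathrm{diag}(r)+\epsilon N)D$. By the choice of $N$, it has the original $T$-marginal, and in particular total mass one. It gives $f$ a different mean. ∎

## D Estimation Procedure

### Proof of Proposition 5.1

Let $\hat J$ be the minimum of (7). Substitute $\alpha_i=\omega(V_i)$ and any $\rho$ with $\|\rho\|_{\mathcal F}\le R$. The second-moment bound for averages in a Hilbert space gives
$$\mathbb E\hat J\le\frac M{\sqrt n}+\frac1{\sqrt{n'}}+\inf_{\|\rho\|_{\mathcal F}\le R}\|\omega-K\rho\|_1+R\zeta.$$
Write $f=g+\nu+e$ and treat the three terms separately.

For $g$, the reproducing property bounds the expected error by $\|g\|_{\mathcal G}(\mathbb E\hat J+1/\sqrt{n'})\le\|g\|_{\mathcal G}\,\mathcal E$.

The function $\nu$ is orthogonal to $\mathcal H$, which contains $\omega$, so $\mathbb E_q\nu=0$. Also,
$$\Big|\frac1n\sum_i\hat\alpha_i\nu(V_i)\Big|\le\|\nu\|_\infty\hat J+R\,\Big\|\frac1n\sum_i\nu(V_i)\hat\mu(V_i)\Big\|_{\mathcal F}.$$
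Since $\mathbb E_p[\nu(V)\mu(V)]=\mathbb E_p[\nu(V)\varphi_W(W)]=0$, the last norm has expectation at most $\|\nu\|_\infty(\zeta+n^{-1/2})$. The expected error for $\nu$ is thus at most $\|\nu\|_\infty\mathcal E$.

For $e$, the bounds $0\le\hat\alpha_i\le M$ and $0\le\omega\le M$ give an expected error of at most $2M\|e\|_1$. Adding the three terms proves the inequality.

For consistency, $\omega\in\mathcal H$ and the density of $\mathcal F$ give $\mathcal E\to0$. It remains to show that the sums $g+\nu$ are dense in $L^1(P_V)$. Let a bounded $\phi$ be orthogonal to all of them. Density of $\mathcal G$ gives $\mathbb E_p[\phi\mid X]=0$. The admissible $\nu$ form the annihilator of $\mathcal H$ in $L^\infty(P_V)$, so $\phi\in\mathcal H$ by the Hahn–Banach theorem. Since $X$ resolves $\mathcal H$, we get $\phi=0$, which proves density. Fix $g$ and $\nu$ with $\|e\|_1$ arbitrarily small, and then let $\mathcal E\to0$. ∎
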